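\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinf}{\mathbb{R}\cup\{+\infty\}}
\newcommand{\ox}{\overline{x}}
\newcommand{\BX}{\overline{B}_X}
\newcommand{\sd}{\mathbin{\overset{*}{-}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{On the Dini-Hadamard subdifferential of a difference and the denting points of the unit ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We show that the Dini-Hadamard $\varepsilon$-subdifferential of a calm difference $g-h$ is the intersection, over $\eta\ge0$, of the star-differences of the $(\varepsilon+\eta)$-subdifferential of $g$ and the $\eta$-subdifferential of $h$, provided that $h$ is calm and semidifferentiable and every unit vector is a denting point of the unit ball. No generalized convexity of the functions and no continuity of their subdifferentials is needed. Both the semidifferentiability and the condition on the norm are necessary. In an arbitrary Banach space we find the exact worst-case error of a single star-difference, and so characterize the functions $h$ for which the formula of Bo\c{t} and Nechita holds for all $g$. For Lipschitz functions we bound the largest error from both sides by the modulus of smoothness of the dual space. Optimality conditions for constrained problems follow.

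\section{Introduction}

In this paper we determine when the \textit{Dini-Hadamard $\varepsilon$-subdifferential} of a difference $f=g-h$ at a point $\ox$ of a Banach space can be recovered from the subdifferentials of $g$ and $h$ at $\ox$. Our starting point is the \textit{star-difference} formula
\begin{equation}\label{single}
\partial^-_\varepsilon f(\ox)=\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox).
\end{equation}
Following work of Amahroq, Penot and Syam \cite{APS} on the Fr\'echet subdifferential, Bo\c{t} and Nechita \cite{BN} gave it for \textit{directionally approximately starshaped} functions $g$ and $h$ such that $f$ is calm and $\partial^-h$ is \textit{spongiously gap-continuous}. Penot \cite{Penot} obtained a formula of this type with an approximate monotonicity condition in place of gap-continuity; see also Baias and Nechita \cite{BaN} for a variant of the subdifferential.

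We first replace such hypotheses by a necessary and sufficient condition on $h$ alone. In fact, we compute the least amount by which $\varepsilon$ has to be increased on the left-hand side of \eqref{single} for that side to contain the right-hand side for all $g$. It turns out that the hypotheses quoted from \cite{BN} force $h$ to have a convex directional derivative, and that \eqref{single} can fail for every $\eta$ already for $h(x_1,x_2)=-|x_2|$ in the Euclidean plane.

Our main result is that convexity can nevertheless be abandoned if all the values of $\eta$ are used at once. The formula
\begin{equation}\label{main}
\partial^-_\varepsilon f(\ox)=\bigcap_{\eta\ge0}\left(\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\right)
\end{equation}
holds for all calm \textit{semidifferentiable} $h$ and all $g$ with $f$ calm if and only if every unit vector is a \textit{denting point} of the unit ball. This covers Hilbert spaces, the spaces $L^p$ with $1<p<\infty$ and, after renorming, all separable and all reflexive spaces. If $h$ is not semidifferentiable, no formula based on the subdifferentials of $g$ and $h$ at $\ox$ can be valid for all $g$. Formula \eqref{main} has the shape of the formula of Mart\'inez-Legaz and Seeger \cite{MLS} for convex $g$ and $h$, which concerns a different object, the $\varepsilon$-subdifferential of convex analysis. It also appears in \cite{BN}, but only as a consequence of \eqref{single}.

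The paper has two further sections. Section 2 contains the notation and three lemmas, the last of which links directional derivatives to denting points. In Section 3 we treat \eqref{single}, compare the outcome with the earlier results and prove the main theorem. We then consider Lipschitz pairs, renormings and the speed at which the sets in \eqref{main} approach their intersection, and we close with optimality conditions.

\section{Preliminaries}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, closed unit ball $\BX$ and unit sphere $S_X$. We write $B(x,r)$ for open balls and $\delta_C$ for the indicator function of a set $C$, and we agree that $(+\infty)-(+\infty)=+\infty$. Statements of \cite{BN} are quoted from its arXiv version.

Let $\varphi:X\to\Rinf$ and $\ox\in\dom\varphi$, and put $\Delta_t\varphi(v):=(\varphi(\ox+tv)-\varphi(\ox))/t$. The \emph{Dini-Hadamard directional derivative} and, for $\varepsilon\ge0$, the \emph{Dini-Hadamard $\varepsilon$-subdifferential} of $\varphi$ at $\ox$ are
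\begin{align*}
d^-\varphi(\ox;u)&:=\liminf_{t\downarrow0,\ v\to u}\Delta_t\varphi(v),\\
\partial^-_\varepsilon\varphi(\ox)&:=\{x^*\in X^*:\la x^*,u\ra\le d^-\varphi(\ox;u)+\varepsilon\|u\|\ \text{for all }u\in X\}.
\end{align*}
These sets are taken to be empty outside $\dom\varphi$, and $\partial^-:=\partial^-_0$. The function $d^-\varphi(\ox;\cdot)$ is lower semicontinuous and positively homogeneous.

One calls $\varphi$ \emph{calm} at $\ox$ if $\varphi(x)\ge\varphi(\ox)-c\|x-\ox\|$ for some $c\ge0$ and all $x$ near $\ox$. In that case $d^-\varphi(\ox;\cdot)\ge-c\|\cdot\|$ and $d^-\varphi(\ox;0)=0$, so membership in $\partial^-_\varepsilon\varphi(\ox)$ needs to be tested only on $S_X$. Otherwise $d^-\varphi(\ox;0)=-\infty$ and all the sets $\partial^-_\varepsilon\varphi(\ox)$ are empty (see \cite[Section 2]{BN}).

From now on $h:X\to\Rinf$ denotes a function which is calm at $\ox\in\dom h$. We call $g:X\to\Rinf$ \emph{compatible} with $h$ if $\ox\in\dom g\subseteq\dom h$ and $f:=g-h$ is calm at $\ox$. Both requirements are also made in \cite{BN}. They imply that $g=f+h$ and that $g$ is calm at $\ox$. The \emph{star-difference} of $A,B\subseteq X^*$ is $A\sd B:=\{x^*:x^*+B\subseteq A\}$, and we abbreviate
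$$D_{\varepsilon,\eta}:=\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\quad(0\le\eta<\infty),\qquad D_{\varepsilon,\infty}:=\bigcap_{0\le\eta<\infty}D_{\varepsilon,\eta}.$$

\begin{definition}
Let $T$ be the set of those $u\in S_X$ for which there are $t_n\downarrow0$ and $u_n\to u$ with $\ox+t_nu_n\in\dom h$. For $u\in T$ put
$$d^+h(\ox;u):=\limsup_{\substack{t\downarrow0,\ v\to u\\ \ox+tv\in\dom h}}\Delta_th(v).$$
We say that $h$ is \emph{semidifferentiable} at $\ox$ (relative to its domain) if $d^-h(\ox;u)$ and $d^+h(\ox;u)$ are finite and equal for all $u\in T$.
\end{definition}

\begin{remark}\label{rem-lip}
Suppose that $h$ is $L$-Lipschitz near $\ox$ and \emph{directionally differentiable} at $\ox$, that is, $h'(\ox;u):=\lim_{t\downarrow0}\Delta_th(u)$ exists for all $u$. Then $h$ is semidifferentiable at $\ox$, and $d^-h(\ox;\cdot)=h'(\ox;\cdot)$ is $L$-Lipschitz. Differences of continuous convex functions are examples. Adding the indicator function of any set containing $\ox$ preserves calmness and semidifferentiability.
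\end{remark}

The next quantities measure how much of the derivative of $h$ is detected by its $\eta$-subgradients.

\begin{definition}
For $u\in X$ and $0\le\eta<\infty$ let
$$s_\eta(u):=\sup\{\la z^*,u\ra-\eta\|u\|:z^*\in\partial^-_\eta h(\ox)\},\qquad s_\infty(u):=\sup_{0\le\eta<\infty}s_\eta(u),$$
where $\sup\emptyset=-\infty$. For $\eta\in[0,\infty]$ the \emph{$\eta$-defect} of $h$ at $\ox$ is
$$\kappa_\eta(h):=\sup_{u\in T}\left(d^+h(\ox;u)-s_\eta(u)\right),$$
except that we set $\kappa_\eta(h):=0$ if $T=\emptyset$.
\end{definition}

The functions $s_\eta$ are positively homogeneous and satisfy $s_\eta\le d^-h(\ox;\cdot)$, so $\kappa_\eta(h)\in[0,+\infty]$. Since $\partial^-_\eta h(\ox)+\mu\overline{B}_{X^*}\subseteq\partial^-_{\eta+\mu}h(\ox)$ for $\mu\ge0$, the function $s_\eta$ is nondecreasing in $\eta$, and $\kappa_\eta(h)$ is nonincreasing in $\eta$.

\begin{lemma}\label{basic}
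Let $g$ be compatible with $h$, $\varepsilon\ge0$ and $\eta\in[0,\infty]$.

(i) A functional $x^*$ belongs to $D_{\varepsilon,\eta}$ if and only if
$$\la x^*,u\ra+s_\eta(u)\le d^-g(\ox;u)+\varepsilon\quad\text{for all }u\in S_X.$$
In particular, the sets $D_{\varepsilon,\eta}$ decrease as $\eta$ grows.

(ii) One has $\partial^-_\varepsilon f(\ox)\subseteq D_{\varepsilon,\eta}$.

(iii) If $x^*\in D_{\varepsilon,\eta}$, $u\in S_X$ and $d^-f(\ox;u)<+\infty$, then $u\in T$ and
$$\la x^*,u\ra\le d^-f(\ox;u)+\varepsilon+\left(d^+h(\ox;u)-s_\eta(u)\right).$$
\end{lemma}

\begin{proof}
(i) Let $\eta$ be finite. As $g$ is calm, $x^*\in D_{\varepsilon,\eta}$ means that $\la x^*+z^*,u\ra\le d^-g(\ox;u)+\varepsilon+\eta$ for all $u\in S_X$ and all $z^*\in\partial^-_\eta h(\ox)$. Take the supremum over $z^*$. A further supremum over $\eta$ gives the case $\eta=\infty$.

(ii) This is contained in \cite[Proposition 4]{BN}. It also follows from (i), because $d^-g(\ox;\cdot)\ge d^-f(\ox;\cdot)+d^-h(\ox;\cdot)$, where neither summand takes the value $-\infty$.

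(iii) Choose $t_n\downarrow0$ and $u_n\to u$ such that the quotients $\Delta_{t_n}f(u_n)$ are finite and tend to the real number $d^-f(\ox;u)$. Then $\ox+t_nu_n\in\dom h$, so $u\in T$, and
$$d^-g(\ox;u)\le\limsup_{n\to\infty}\left(\Delta_{t_n}f(u_n)+\Delta_{t_n}h(u_n)\right)\le d^-f(\ox;u)+d^+h(\ox;u).$$
If $d^+h(\ox;u)$ and $s_\eta(u)$ are both finite, the claim follows from (i). Otherwise their difference is $+\infty$ and the claim is trivial.
\end{proof}

To prove necessity of our conditions on $h$ we shall lower $h$ along a single sequence.

\begin{lemma}\label{lower}
Let $u\in T$ and $c>0$. There is a function $g\le h$, compatible with $h$, such that $d^-f(\ox;u)=-c$,
$$d^-g(\ox;u)\ge\min\{d^-h(\ox;u),\,d^+h(\ox;u)-c\},$$
and $d^-g(\ox;v)=d^-h(\ox;v)$ for all $v\in S_X\setminus\{u\}$.
\end{lemma}

\begin{proof}
Choose $t_n\downarrow0$ and nonzero $u_n\to u$ with $\ox+t_nu_n\in\dom h$ and $\Delta_{t_n}h(u_n)\to d^+h(\ox;u)$. Let $E$ be the set of the points $\ox+t_nu_n$. Put $g(x):=h(x)-c\|x-\ox\|$ for $x\in E$ and $g(x):=h(x)$ otherwise. Then $f\ge-c\|\cdot-\ox\|$, with equality on $E\cup\{\ox\}$. Hence $g$ is compatible with $h$ and $d^-f(\ox;u)=-c$.

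Let $v\in S_X$. Clearly $d^-g(\ox;v)\le d^-h(\ox;v)$. Take $\tau_k\downarrow0$ and $v_k\to v$ with $\Delta_{\tau_k}g(v_k)\to d^-g(\ox;v)$. If infinitely many of the points $\ox+\tau_kv_k$ lie outside $E$, then $d^-g(\ox;v)\ge d^-h(\ox;v)$. Otherwise $\tau_kv_k=t_{n_k}u_{n_k}$ for all large $k$. These vectors tend to $0$, which forces $n_k\to\infty$. Taking norms gives $t_{n_k}/\tau_k\to1$. Therefore $v=u$ and
$$\Delta_{\tau_k}g(v_k)=\frac{t_{n_k}}{\tau_k}\left(\Delta_{t_{n_k}}h(u_{n_k})-c\|u_{n_k}\|\right)\longrightarrow d^+h(\ox;u)-c.$$
This proves both assertions about $d^-g(\ox;\cdot)$.
\end{proof}

We now recall the geometric notion on which the main theorem rests.

\begin{definition}
For $u\in S_X$ and $r>0$ let $C(u,r)$ be the closed convex hull of $\BX\setminus B(u,r)$. The point $u$ is a \emph{denting point} of $\BX$ if $u\notin C(u,r)$ for all $r>0$.
\end{definition}

\begin{remark}\label{rem-lur}
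The norm is \emph{locally uniformly rotund} if $u\in S_X$, $u_n\in\BX$ and $\|u+u_n\|\to2$ imply $u_n\to u$. Then every $u\in S_X$ is a denting point, since a norming functional of $u$ separates it from each $C(u,r)$. Uniformly convex norms are locally uniformly rotund, and every separable or reflexive space has an equivalent norm of the latter kind (see \cite{DGZ}). Troyanski \cite{Troyanski} proved that a Banach space in which all unit vectors are denting points has an equivalent locally uniformly rotund norm.
\end{remark}

For $u\in S_X$ we put $h_u:=-\dist(\cdot,\R_+u)$. This function is concave, positively homogeneous and $1$-Lipschitz, so $d^-h_u(0;\cdot)=h_u$. For $v\in\BX$ and $\lambda\ge0$ we have
$$\|v-u\|\le\|v-\lambda u\|+\big|\lambda-\|v\|\big|+1-\|v\|\le2\|v-\lambda u\|+1-\|v\|,$$
and consequently
\begin{equation}\label{hu}
h_u(v)\le\tfrac12\left(1-\|v\|-\|v-u\|\right)\quad\text{for all }v\in\BX.
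\end{equation}

\begin{lemma}\label{dent}
Let $u\in S_X$.

(i) If $u$ is a denting point, then $s_\infty(u)=d^-h(\ox;u)$ for every $h$ which is calm at $\ox$.

(ii) If $h=h_u$, $\ox=0$ and $r>0$, then $s_\infty(w)\le-r/2$ for all $w\in S_X\cap C(u,r)$.
\end{lemma}

\begin{proof}
(i) Write $\phi:=d^-h(\ox;\cdot)$ and take $c\ge0$ with $\phi\ge-c$ on $\BX$. Let $a<\phi(u)$ be real; we have to show that $s_\infty(u)>a$. Choose a real $b$ with $a<b<\phi(u)$, then $r\in(0,1]$ with $\phi>b$ on $B(u,r)$, and $\theta\in(0,1)$ with $a':=b-\theta(|b|+c)>a$. Since $u$ is a denting point, the numbers
$$\gamma:=\dist(u,C(u,r)),\qquad r':=\theta\gamma/2,\qquad\delta:=\min\{r',\dist(u,C(u,r'))\}$$
are positive.

Consider a convex combination $w=\sum_i\lambda_iv_i$ of points $v_i\in\BX\cap\dom\phi$ with $\|w-u\|<\delta$. Let $m$ be the total weight of the $v_i$ lying outside $B(u,r)$. We claim that $m<\theta$. Otherwise, denoting by $p\in C(u,r)$ the weighted mean of those points, we can write $w=\theta p+(1-\theta)q$ with $q\in\BX$. Here $\|p-u\|\ge\gamma\ge r'$ and
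$$\|q-u\|\ge(1-\theta)\|q-u\|\ge\theta\|p-u\|-\|w-u\|\ge r'.$$
Thus $w\in C(u,r')$, contrary to $\|w-u\|<\delta$. The claim yields
$$\sum_i\lambda_i\phi(v_i)\ge(1-m)b-mc\ge a'.$$

It follows that $(u,a)$ lies outside the closed convex hull of the epigraph of $\phi+\delta_{\BX}$. This hull contains $(0,0)$ and is contained in $X\times[-c,+\infty)$. It is therefore the epigraph of a proper lower semicontinuous convex function, which is the supremum of its continuous affine minorants. So there are $z^*\in X^*$ and $\eta\in\R$ with
$$\la z^*,u\ra-\eta>a\qquad\text{and}\qquad\la z^*,v\ra-\eta\le\phi(v)\quad\text{for all }v\in\BX.$$
The choice $v=0$ gives $\eta\ge0$, and the choices $v\in S_X$ give $z^*\in\partial^-_\eta h(\ox)$. Hence $s_\infty(u)\ge s_\eta(u)>a$.

(ii) Let $\eta\ge0$ and $z^*\in\partial^-_\eta h_u(0)$. By \eqref{hu}, every $v\in\BX\setminus B(u,r)$ satisfies
$$\la z^*,v\ra+\tfrac12\|v\|\le\eta+\tfrac12(1-r).$$
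The left-hand side is convex and continuous in $v$, so the inequality persists on $C(u,r)$. At a unit vector $w$ it reads $\la z^*,w\ra-\eta\le-r/2$.
\end{proof}

\begin{remark}
The claim about $m$ expresses the fact that denting points are \emph{very strong extreme points}, which is due to Lin, Lin and Troyanski \cite{LLT}. Representations of a directional derivative as a supremum of functions $\la z^*,\cdot\ra-\eta\|\cdot\|$ were obtained, under additional assumptions, by Kasimbeyli and Mammadov \cite{KM} in their study of weak subgradients. Lemma \ref{dent} shows that the denting points are exactly the directions in which $s_\infty$ gives such a representation for every calm function.
\end{remark}

\section{The difference of two functions without generalized convexity}

We begin with arbitrary Banach spaces, where the defect of $h$ is the exact worst-case error of the star-difference. The geometry of the norm enters afterwards, when we compute the defect.

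\begin{theorem}\label{T1}
Let $h$ be calm at $\ox$, $\varepsilon,\kappa\in[0,\infty)$ and $\eta\in[0,\infty]$. Then
\begin{equation}\label{sandwich}
\partial^-_\varepsilon f(\ox)\subseteq D_{\varepsilon,\eta}\subseteq\partial^-_{\varepsilon+\kappa}f(\ox)
\end{equation}
holds for every $g$ compatible with $h$ if and only if $\kappa\ge\kappa_\eta(h)$.
\end{theorem}

\begin{proof}
The first inclusion is Lemma \ref{basic}(ii). Let $\kappa\ge\kappa_\eta(h)$ and $x^*\in D_{\varepsilon,\eta}$. By Lemma \ref{basic}(iii), $\la x^*,u\ra\le d^-f(\ox;u)+\varepsilon+\kappa$ for all $u\in S_X$. As $f$ is calm, $x^*\in\partial^-_{\varepsilon+\kappa}f(\ox)$.

Now let $\kappa<\kappa_\eta(h)$. There are $u\in T$ and a real $c>\kappa$ with $d^+h(\ox;u)-c\ge s_\eta(u)$. Let $g$ be given by Lemma \ref{lower} for $u$ and the constant $c+\varepsilon$. Then $s_\eta\le d^-g(\ox;\cdot)+\varepsilon$ on $S_X$, so $0\in D_{\varepsilon,\eta}$ by Lemma \ref{basic}(i). However, $d^-f(\ox;u)+\varepsilon+\kappa=\kappa-c<0$, so $0\notin\partial^-_{\varepsilon+\kappa}f(\ox)$.
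\end{proof}

\begin{corollary}\label{C1}
Let $h$ be calm at $\ox$ and $\varepsilon,\eta\in[0,\infty)$. Formula \eqref{single} holds for every compatible $g$ if and only if $\kappa_\eta(h)=0$. If $h$ is finite near $\ox$, this means exactly that $h$ is semidifferentiable at $\ox$ and $d^-h(\ox;\cdot)+\eta\|\cdot\|$ is convex.
\end{corollary}

\begin{proof}
Take $\kappa=0$ in Theorem \ref{T1}. If $h$ is finite near $\ox$, then $T=S_X$. So $\kappa_\eta(h)=0$ says that $h$ is semidifferentiable and that $d^-h(\ox;\cdot)+\eta\|\cdot\|$ is the supremum of its continuous linear minorants. For a real-valued lower semicontinuous positively homogeneous function the latter property is equivalent to convexity.
\end{proof}

For $\varepsilon=\eta=0$ and Lipschitz functions which both have convex directional derivatives, formula \eqref{single} is familiar from quasidifferential calculus \cite{DR}. To compare Corollary \ref{C1} with \cite{BN} we recall the hypotheses used there.

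\begin{definition}
(i) A \emph{sponge} around $\ox$ (Treiman \cite{Treiman}) is a set which contains, for each $u\ne0$, some set $\ox+[0,\lambda]B(u,\delta)$ with $\lambda,\delta>0$.

(ii) A mapping $F:X\rightrightarrows X^*$ is \emph{spongiously gap-continuous} at $\ox$ if for each $\alpha>0$ the points $x$ admitting $z^*\in F(x)$ and $\overline z^*\in F(\ox)$ with $\|z^*-\overline z^*\|<\alpha$ form a sponge around $\ox$.

(iii) The function $h$ is \emph{directionally approximately starshaped} at $\ox$ if to all $\alpha>0$ and $u\in S_X$ there corresponds $\delta>0$ such that
\begin{equation}\label{star}
h((1-\lambda)\ox+\lambda x)\le(1-\lambda)h(\ox)+\lambda h(x)+\alpha\lambda(1-\lambda)\|x-\ox\|
\end{equation}
whenever $x\in\ox+(0,\delta)B(u,\delta)$ and $0<\lambda<1$.
\end{definition}

Spongious gap-continuity of $\partial^-h$ at $\ox$ implies the following one-sided condition, which is a pseudo-dissipativity condition of the kind used in \cite{Penot,BaN}:
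\begin{itemize}
\item[(P)] for all $\alpha>0$ and $u\in S_X$ there is $\delta>0$ such that, whenever $0<t<\delta$ and $v\in B(u,\delta)$, some $z^*\in\partial^-h(\ox+tv)$ and $\overline z^*\in\partial^-h(\ox)$ satisfy $\la z^*-\overline z^*,v\ra\le\alpha$.
\end{itemize}
Under (P) the set $\partial^-h(\ox)$ is nonempty, so the calmness of $h$ is automatic.

\begin{proposition}\label{old}
If $h$ is directionally approximately starshaped at $\ox$ and satisfies (P), then $\kappa_0(h)=0$. Hence \eqref{single} holds for all $\varepsilon,\eta\ge0$ and every compatible $g$.
\end{proposition}

\begin{proof}
Fix $u\in S_X$ and $\alpha>0$, and take a $\delta$ which serves both in \eqref{star} and in (P). Let $0<t<\delta$, $v\in B(u,\delta)$ and $x:=\ox+tv$. By (P), $x\in\dom h$. For $v=u$, inequality \eqref{star} gives
\begin{equation}\label{mono}
\Delta_{\lambda t}h(u)\le\Delta_th(u)+\alpha\quad(0<\lambda<1).
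\end{equation}
Thus $s_0(u)\le d^-h(\ox;u)<+\infty$. As $u$ is arbitrary, the uniform boundedness principle shows that $\partial^-h(\ox)$ is bounded. Its support function $s_0$ is therefore finite and continuous.

Next, subtract $h(x)$ in \eqref{star}, divide by $1-\lambda$ and let $\lambda\uparrow1$. With $z^*$ and $\overline z^*$ as in (P) we get
$$\la z^*,\ox-x\ra\le d^-h(x;\ox-x)\le h(\ox)-h(x)+\alpha\|x-\ox\|.$$
Hence $\Delta_th(v)\le\la z^*,v\ra+\alpha\|v\|\le s_0(v)+\alpha+\alpha\|v\|$, and so $d^+h(\ox;u)\le s_0(u)+2\alpha$. This proves $\kappa_0(h)=0$. The last assertion follows from $\kappa_\eta(h)\le\kappa_0(h)$ and Corollary \ref{C1}.
\end{proof}

\begin{remark}
Thus Corollary \ref{C1} contains \cite[Theorem 8]{BN}, and the starshapedness of $g$ assumed there is superfluous. The condition on $h$ is strictly weaker as well. The function $h(x)=x^2\sin(1/x)$, $h(0)=0$, has $\kappa_0(h)=0$ at the origin. It violates (P), because its derivative equals $1$ at the points $1/((2n+1)\pi)$.
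\end{remark}

In \cite[Theorem 9]{BN}, formula \eqref{single} is asserted when only $\partial^-_\eta h$, instead of $\partial^-h$, is spongiously gap-continuous. The first part of the next example shows that this does not suffice for $\eta>0$. The second part shows why we pass to \eqref{main}.

\begin{example}\label{plane}
In the Euclidean plane let $h(x):=-|x_2|$, $\ox:=0$ and $e:=(0,1)$. Then
$$\partial^-_\eta h(0)=\{z:\|z-e\|\le\eta,\ \|z+e\|\le\eta\}.$$
This set is empty for $\eta<1$. For $\eta\ge1$ it contains $0$ and, by the parallelogram law, its elements have norm at most $\sqrt{\eta^2-1}$.

(a) Let $g:=-\|\cdot\|$. Both functions are Lipschitz and positively homogeneous, hence directionally approximately starshaped at $0$. Since $0\in\partial^-_1h(x)$ for all $x$, the mapping $\partial^-_1h$ is spongiously gap-continuous. We have $D_{0,1}=\{0\}\sd\{0\}=\{0\}$, whereas $f(\pm1,0)=-1$ gives $\partial^-f(0)=\emptyset$. The proof in \cite{BN} passes from $\partial^-_\eta h$ to $\partial^-(h+\eta\|\cdot-\ox\|)$; these mappings agree at $\ox$, but need not agree at other points.

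(b) Let $g:=0$. Then $\partial^-f(0)=\{0\}\times[-1,1]$. On the other hand, $D_{0,\eta}=\R^2$ for $\eta<1$, and $(\eta-\sqrt{\eta^2-1},0)\in D_{0,\eta}$ for $\eta\ge1$. So \eqref{single} with $\varepsilon=0$ fails for every $\eta$.
\end{example}

We come to the main result.

\begin{theorem}\label{T2}
For a Banach space $X$ the following are equivalent:

(i) every point of $S_X$ is a denting point of $\BX$;

(ii) $\kappa_\infty(h)=\sup_{u\in T}\left(d^+h(\ox;u)-d^-h(\ox;u)\right)$ whenever $h$ is calm at $\ox$ and $T\ne\emptyset$;

(iii) whenever $h$ is calm and semidifferentiable at $\ox$, $g$ is compatible with $h$ and $\varepsilon\ge0$, one has
$$\partial^-_\varepsilon(g-h)(\ox)=\bigcap_{\eta\ge0}\left(\partial^-_{\varepsilon+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\right);$$

(iv) this formula holds for $\ox=0$ and $\varepsilon=0$ whenever $g,h:X\to\R$ are positively homogeneous, $g$ is lower semicontinuous and $h$ is concave and Lipschitz.
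\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is Lemma \ref{dent}(i).

(ii)$\Rightarrow$(iii). For semidifferentiable $h$ we obtain $\kappa_\infty(h)=0$. Apply Theorem \ref{T1} with $\eta=\infty$ and $\kappa=0$.

(iii)$\Rightarrow$(iv). Such an $h$ is semidifferentiable at $0$ by Remark \ref{rem-lip}. The function $g$ is bounded below near $0$, hence calm at $0$ by homogeneity. As $h$ is Lipschitz, $g$ is compatible with $h$.

(iv)$\Rightarrow$(i). Suppose that $u\in C(u,r)$ for some $u\in S_X$ and $r>0$. Take $h:=h_u$ and
$$g(x):=\begin{cases}-\frac r2\|x\|,&x\in\R_+u,\\ h_u(x),&\text{otherwise.}\end{cases}$$
The function $g$ is positively homogeneous. It is lower semicontinuous, because the ray is closed and $h_u$ vanishes on it. Hence $d^-g(0;\cdot)=g$. On $S_X\setminus\{u\}$ we have $s_\infty\le h_u=g$, and Lemma \ref{dent}(ii) gives $s_\infty(u)\le-r/2=g(u)$. By Lemma \ref{basic}(i), $0\in D_{0,\infty}$. But $d^-f(0;u)=-r/2$, so $0\notin\partial^-f(0)$, which contradicts (iv).
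\end{proof}

\begin{remark}
(a) If $h$ is Lipschitz near $\ox$, the calmness of $f$ can be omitted from (iii). Indeed, if $f$ is not calm, then neither is $g$, and both sides of \eqref{main} are empty, since $\partial^-_\eta h(\ox)\ne\emptyset$ for large $\eta$. Thus, under (i), formula \eqref{main} holds for every locally Lipschitz $h:X\to\R$ which is directionally differentiable at $\ox$ and for \emph{every} $g$ which is finite at $\ox$.

(b) This applies to all locally Lipschitz $h$ which are directionally approximately starshaped at $\ox$, with no assumption on $\partial^-h$. Indeed, \eqref{mono} shows that the upper and lower limits of $\Delta_th(u)$ as $t\downarrow0$ coincide.
\end{remark}

The semidifferentiability in Theorem \ref{T2} cannot be weakened, even at the price of changing the formula.

\begin{proposition}\label{noformula}
Let $X$ be any Banach space and let $h$ be calm but not semidifferentiable at $\ox$. Then there are functions $g_1,g_2$ compatible with $h$ such that $\partial^-_\eta g_1(\ox)=\partial^-_\eta g_2(\ox)$ for all $\eta\ge0$, while $\partial^-(g_1-h)(\ox)\ne\partial^-(g_2-h)(\ox)$.
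\end{proposition}

\begin{proof}
For some $u\in T$, either $d^-h(\ox;u)<d^+h(\ox;u)$ or both values are $+\infty$. In each case there is $c>0$ with $d^+h(\ox;u)-c\ge d^-h(\ox;u)$. Let $g_1:=h$ and let $g_2$ be given by Lemma \ref{lower}. Then $d^-g_1(\ox;\cdot)=d^-g_2(\ox;\cdot)$, and $0$ belongs to $\partial^-(g_1-h)(\ox)$ but not to $\partial^-(g_2-h)(\ox)$.
\end{proof}

The function $g$ used in the proof of Theorem \ref{T2} is discontinuous. For Lipschitz pairs the exact requirement on the norm is the following one.

\begin{theorem}\label{T3}
The denting points of $\BX$ are dense in $S_X$ if and only if \eqref{main} holds for all $\varepsilon\ge0$ and all $g,h:X\to\R$ which are Lipschitz near $\ox$, with $h$ directionally differentiable at $\ox$.
\end{theorem}

\begin{proof}
Assume that the denting points are dense and let $x^*\in D_{\varepsilon,\infty}$. By Lemmas \ref{basic}(iii) and \ref{dent}(i), $\la x^*,u\ra\le d^-f(\ox;u)+\varepsilon$ at every denting point $u$. Since $f$ is Lipschitz near $\ox$, the function $d^-f(\ox;\cdot)$ is continuous, and the inequality extends to $S_X$. Together with Lemma \ref{basic}(ii) this proves \eqref{main}.

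For the converse let
$$G_n:=\{w\in S_X:w\notin C(w,r)\text{ for some }r\in(0,1/n)\}.$$
The intersection of these sets is the set of denting points. Each $G_n$ is open in $S_X$. Indeed, if $w\notin C(w,r)$ and $r<r'<1/n$, then all $w'\in S_X$ near $w$ satisfy $w'\notin C(w,r)\supseteq C(w',r')$.

Suppose that the denting points are not dense. By Baire's theorem some $G_n$ is not dense, so there are $u\in S_X$ and $r\in(0,1/(2n))$ with $B(u,r)\cap G_n=\emptyset$. Every $w\in S_X\cap B(u,r)$ then satisfies $w\in C(w,2r)\subseteq C(u,r)$. The remaining points of $S_X$ lie in $C(u,r)$ by definition. Take $\ox:=0$, $h:=h_u$ and $g:=-\frac r2\|\cdot\|$. Lemma \ref{dent}(ii) gives $s_\infty\le g$ on $S_X$, so $0\in D_{0,\infty}$. As $d^-f(0;u)=-r/2$, formula \eqref{main} fails.
\end{proof}

For instance, in $c_0$, $\ell_1$ and $C[0,1]$ with their usual norms, \eqref{main} fails for a pair of concave Lipschitz functions. Since $\partial^-f(\ox)$ does not depend on the choice of an equivalent norm, this obstruction can be circumvented when $\varepsilon=0$.

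\begin{corollary}\label{C2}
(a) A Banach space has an equivalent norm for which Theorem \ref{T2}(iii) holds if and only if it has an equivalent locally uniformly rotund norm.

(b) Let $X$ be any Banach space, $h$ calm and semidifferentiable at $\ox$, and $g$ compatible with $h$. Then, with $p$ running over the equivalent norms on $X$,
$$\partial^-f(\ox)=\bigcap_p\left(\partial^-\big(g+p(\cdot-\ox)\big)(\ox)\sd\partial^-\big(h+p(\cdot-\ox)\big)(\ox)\right).$$
\end{corollary}

\begin{proof}
(a) Combine Theorem \ref{T2} with Remark \ref{rem-lur}.

(b) The hypotheses are invariant under renorming. For any $\varphi$ finite at $\ox$, the set $\partial^-(\varphi+\eta p(\cdot-\ox))(\ox)$ is the $\eta$-subdifferential of $\varphi$ with respect to the norm $p$. The right-hand side is therefore the intersection of the sets $D_{0,\infty}$ formed with all equivalent norms, and it contains $\partial^-f(\ox)$. By Lemmas \ref{basic}(iii) and \ref{dent}(i), the opposite inclusion follows once each $u\in S_X$ is shown to be a denting point for some equivalent norm.

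Take $u^*\in S_{X^*}$ with $\la u^*,u\ra=1$ and put $p(v):=|\la u^*,v\ra|+\|v-\la u^*,v\ra u\|$. Then $\|\cdot\|\le p\le3\|\cdot\|$ and $p(u)=1$. If $p(v)\le1$, then $p(v-u)\le2(1-\la u^*,v\ra)$. So the set $C(u,r)$ formed with $p$ lies in the half-space $\la u^*,\cdot\ra\le1-r/2$, which does not contain $u$.
\end{proof}

We next ask how much is lost by stopping the intersection \eqref{main} at a finite $\eta$. For $L>0$ let $K(\eta,L)$ be the supremum of $\kappa_\eta(h)$ over all $h$ which are $L$-Lipschitz near $\ox$ and directionally differentiable at $\ox$. By Theorem \ref{T1}, it is the best constant $\kappa$ in \eqref{sandwich} for this class. The \emph{modulus of smoothness} of $X^*$ is
$$\rho_{X^*}(\tau):=\sup\left\{\tfrac12\left(\|a^*+\tau b^*\|+\|a^*-\tau b^*\|\right)-1:a^*,b^*\in S_{X^*}\right\}\quad(\tau>0).$$
Writing the two norms as suprema over $S_X$ and interchanging the suprema, as in Lindenstrauss \cite{Lind}, one finds
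\begin{equation}\label{lind}
2\rho_{X^*}(\tau)=\sup\{\|x+y\|+\tau\|x-y\|-2:x,y\in S_X\}.
\end{equation}
The space $X$ is uniformly convex if and only if $\rho_{X^*}(\tau)/\tau\to0$ as $\tau\downarrow0$ (see \cite{Lind,DGZ}).

\begin{theorem}\label{T4}
(a) In every Banach space, for $\eta\ge2L$,
$$\eta\,\rho_{X^*}\!\left(\frac{L}{2\eta}\right)\le K(\eta,L)\le\eta\,\rho_{X^*}\!\left(\frac{2L}{\eta}\right).$$
In particular, $K(\eta,L)\to0$ as $\eta\to\infty$ if and only if $X$ is uniformly convex.

(b) In a Hilbert space of dimension at least two, $K(\eta,L)=\eta-\sqrt{\eta^2-L^2}$ for all $\eta\ge L$.
\end{theorem}

\begin{proof}
We may take $\ox=0$. For the upper bounds fix $h$ in the class and $u\in S_X$, and write $\phi:=h'(0;\cdot)$.

(a) Let $\omega:=\eta\rho_{X^*}(2L/\eta)$ and take $u^*\in S_{X^*}$ with $\la u^*,u\ra=1$. For $v\in S_X$, formula \eqref{lind} gives
$$L\|u-v\|\le\omega+\tfrac\eta2\left(2-\|u+v\|\right)\le\omega+\tfrac\eta2\left(1-\la u^*,v\ra\right).$$
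Put $r:=\phi(u)+\eta-\omega$. If $r\ge\eta/2$, then for all $v\in S_X$
$$\phi(v)+\eta\ge\phi(u)+\eta-L\|u-v\|\ge r-\tfrac\eta2\left(1-\la u^*,v\ra\right)\ge r\la u^*,v\ra,$$
so $ru^*\in\partial^-_\eta h(0)$. If $r<\eta/2$, we use instead that $\frac\eta2u^*\in\partial^-_\eta h(0)$, which holds because $\phi+\eta\ge\eta-L\ge\eta/2$ on $S_X$. In both cases $s_\eta(u)\ge r-\eta=\phi(u)-\omega$. This is the upper bound.

For the lower bound write $K:=K(\eta,L)$. Let $x,y\in S_X$ with $x+y\ne0$, and take $u:=(x+y)/\|x+y\|$ and $h:=Lh_u$. By \eqref{hu}, every $z^*\in\partial^-_\eta h(0)$ satisfies
$$\|x+y\|\la z^*,u\ra\le h(x)+h(y)+2\eta\le2\eta-\tfrac L2\|x-y\|.$$
The supremum of $\la z^*,u\ra$ over these $z^*$ is $s_\eta(u)+\eta$, which is at least $\eta-K$ because $h(u)=0$. Hence
$$\eta\left(\|x+y\|+\tfrac{L}{2\eta}\|x-y\|-2\right)\le K\|x+y\|\le2K.$$
For $x+y=0$ the left-hand side is negative, so it is again at most $2K$. Now \eqref{lind} gives the lower bound.

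(b) Identify $X^*$ with $X$ and put $b:=\sqrt{\eta^2-L^2}$ and $r:=\max\{0,\phi(u)+b\}$. We claim that $ru\in\partial^-_\eta h(0)$. Write $v\in X$ as $v=au+w$ with $w\perp u$; we need $ra\le\phi(v)+\eta\|v\|$. The right-hand side is nonnegative, so we may assume $a>0$ and $r>0$. Then $\phi(v)\ge a\phi(u)-L\|w\|$, while $\eta\|v\|\ge ab+L\|w\|$ by the Cauchy-Schwarz inequality. Adding these proves the claim, and so $\phi(u)-s_\eta(u)\le\eta-b$.

Conversely, take orthogonal unit vectors $u,e$ and $h:=-L|\la e,\cdot\ra|$. Each $z\in\partial^-_\eta h(0)$ satisfies $\|z\pm Le\|\le\eta$, hence $\|z\|\le b$. Thus $\kappa_\eta(h)\ge h(u)-s_\eta(u)\ge\eta-b$.
\end{proof}

We finish with the problem of minimizing $f=g-h$ over a convex set $\mathcal A$. Following \cite{BN}, a point $\ox\in\mathcal A\cap\dom f$ is a \emph{spongiously local $\varepsilon$-blunt minimizer} of $f$ on $\mathcal A$ if $f(x)\ge f(\ox)-\varepsilon\|x-\ox\|$ for all $x\in\mathcal A$ in some sponge around $\ox$. By \cite[Proposition 13]{BN}, when $f+\delta_{\mathcal A}$ is calm at $\ox$, this holds for all $\varepsilon>0$ if and only if $0\in\partial^-(f+\delta_{\mathcal A})(\ox)$. We write $N(\mathcal A,\ox)$ for the normal cone of convex analysis.

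\begin{theorem}\label{T5}
Assume that every point of $S_X$ is a denting point. Let $\mathcal A\subseteq X$ be convex and let $h$ be calm and semidifferentiable at $\ox\in\mathcal A$. Let $g$ be compatible with $h$, Lipschitz near $\ox$ and directionally differentiable at $\ox$, with $g'(\ox;\cdot)$ convex. Then $\ox$ is a spongiously local $\varepsilon$-blunt minimizer of $f$ on $\mathcal A$ for all $\varepsilon>0$ if and only if
\begin{equation}\label{opt}
\partial^-_\eta h(\ox)\subseteq\partial^-g(\ox)+N(\mathcal A,\ox)+\eta\overline B_{X^*}\quad\text{for all }\eta\ge0.
\end{equation}
\end{theorem}

\begin{proof}
The function $g+\delta_{\mathcal A}$ is compatible with $h$, and $f+\delta_{\mathcal A}=(g+\delta_{\mathcal A})-h$. By Theorem \ref{T2}, $0\in\partial^-(f+\delta_{\mathcal A})(\ox)$ if and only if $\partial^-_\eta h(\ox)\subseteq\partial^-_\eta(g+\delta_{\mathcal A})(\ox)$ for all $\eta\ge0$.

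Let $Q$ be the closed convex cone generated by $\mathcal A-\ox$, which is the contingent cone of $\mathcal A$ at $\ox$. Then $d^-(g+\delta_{\mathcal A})(\ox;\cdot)=g'(\ox;\cdot)+\delta_Q$. Hence $\partial^-_\eta(g+\delta_{\mathcal A})(\ox)$ is the convex subdifferential at $0$ of $g'(\ox;\cdot)+\delta_Q+\eta\|\cdot\|$. Two of these three convex summands are continuous, so the Moreau-Rockafellar sum rule identifies this set with the right-hand side of \eqref{opt}.
\end{proof}

\begin{remark}
For the cone-constrained feasible sets of \cite[Theorem 14]{BN}, the multiplier description of $N(\mathcal A,\ox)$ used there can be inserted into \eqref{opt}. The optimality condition of that theorem is the case $\eta=0$ of \eqref{opt}, and its sufficiency is proved there for directionally approximately starshaped $h$ with spongiously gap-continuous subdifferential. Using Corollary \ref{C1} in the above proof shows that the case $\eta=0$ suffices, in any Banach space, as soon as $\kappa_0(h)=0$. Theorem \ref{T5} remains a characterization even when $\partial^-h(\ox)$ is empty, in which case the condition for $\eta=0$ carries no information.
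\end{remark}

\end{document}
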